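# Limits of Recoverability in Underdetermined Source Separation With Random Signs and Arbitrary Magnitudes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Whether linear programming recovers a sparse source vector from $n$ noise-free mixtures of $m>n$ sources depends only on the sign pattern of the vector. This paper asks how many sign patterns can be recovered, for all magnitudes, when the mixing is known and the decoder is arbitrary. Each source is independently zero with probability $\alpha=1-\epsilon$ and otherwise has a fair sign. First, the largest probability of recoverability over all continuous, possibly nonlinear, mixing maps is shown to be the incomplete beta function $I_{\alpha^2}((m-n)/2,\lfloor n/2\rfloor+1)$. Its threshold is $n/m=2\epsilon-\epsilon^2$, the Johnson bound of coding theory. Second, for every mixing matrix with positive maximal minors, such as a Vandermonde matrix, an explicit decoder succeeds with probability tending to one if $\lim n/m>4\epsilon/(2+\epsilon)$. For these matrices and $\epsilon\le1/3$, every decoder fails below this value. The best threshold over all matrices is thereby located within a factor $4/(4-\epsilon^2)$, but is not determined exactly.**

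***Index Terms*—Blind source separation, Johnson bound, probability, recoverability, sign pattern, sparse representation.**

## I. Introduction

In the two-stage approach to underdetermined blind source separation, one first estimates the mixing matrix and then computes the sources by $l^1$ minimization. Li, Amari, Cichocki, Ho, and Xie [1] analyzed the second stage. Its success depends on the positions and signs of the nonzero sources but not on their magnitudes. They could therefore express the probability of recoverability, $\mathrm{pro}(\alpha)$, as a weighted count of sign patterns. Such a guarantee is useful because it needs no model for the magnitudes.

The same count makes sense for any method of separation. We consider the noise-free model

$$\mathbf x=f(\mathbf s),\qquad \mathbf s\in\mathbb R^m,\quad \mathbf x\in\mathbb R^n,\quad 1\le n<m, \tag{1}$$

where the mixing map $f$ is known and continuous. The main case is $f(\mathbf s)=\mathbf{As}$. *How large can $\mathrm{pro}(\alpha)$ be if any decoder is allowed?*

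Let $l$ be the number of nonzero sources. Recovery of all patterns with all magnitudes requires $l\le n/2$. If the magnitudes are drawn from a density, $l$ can approach $n$ [2]. Recovery of most patterns with all magnitudes lies between these cases and is called weak recovery. For Gaussian matrices, its threshold under $l^1$ minimization was found by Donoho and Tanner [3], and Wang, Xu, and Tang [4] studied $l^p$ minimization for $0\le p<1$. Kruschel and Lorenz [5] bounded the number of patterns that $l^1$ minimization recovers with a given matrix. These results concern particular decoders. We know of no earlier determination of the limit over all decoders.

This paper makes two contributions. Let $n/m\to\delta\in(0,1)$.

1) We find the maximum of $\mathrm{pro}(\alpha)$ over all continuous $f$ and all decoders, for every $n$, $m$, and $\alpha$. The resulting threshold is $l/n=1/(1+\sqrt{1-\delta})$.

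2) For matrices with positive maximal minors, we show that weak recovery is possible up to $l/n=2/(4-\delta)$, which always exceeds $1/2$. For $\delta<4/7$, this is the exact threshold of these matrices.

The first result draws on the theory of face numbers. Adin and Stanley bounded the face numbers of centrally symmetric spheres, and Novik and Zheng [6] constructed spheres attaining the bound. A family of recoverable patterns need be neither symmetric nor a sphere, so we use a Lefschetz-type inequality, following an idea of Kalai [7]. For linear $f$, this inequality also follows from work of Adiprasito [8] and of Adiprasito and Patáková [9]. We prove it directly for continuous $f$ by the characteristic-two method of Papadakis and Petrotou [10] (see also [11]). That method was combined with the van Kampen obstruction in [12], and we claim no novelty for it. The second result has an independent and elementary proof.

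Section II defines recoverability. Sections III and IV treat continuous maps and matrices with positive minors, respectively. Section V gives examples, and Section VI states two open problems. The longer proofs are in the Appendices.

## II. Recoverability for an Arbitrary Decoder

A *pattern* is a vector $\sigma\in\{-1,0,1\}^m$. Its cone is
$$C_\sigma=\{(\sigma_1t_1,\dots,\sigma_mt_m):t_1,\dots,t_m\ge0\}.$$
A *decoder* is any map $g:\mathbb R^n\to\mathbb R^m$. The pattern $\sigma$ is *recoverable* if $g(f(\mathbf s))=\mathbf s$ for all $\mathbf s\in C_\sigma$. Let $\mathcal K$ be the family of recoverable patterns, and let $N_l$ be the number of its members with $l$ nonzero entries.

A *random pattern* has independent entries, equal to $0$ with probability $\alpha=1-\epsilon\in(0,1)$ and to each of $\pm1$ with probability $q=\epsilon/2$. As in [1, (23), (25)], put

$$p_l=\frac{N_l}{2^l\binom ml},\qquad \mathrm{pro}(\alpha)=P(\sigma\in\mathcal K)=\sum_{l=0}^m\binom ml\epsilon^l\alpha^{m-l}p_l. \tag{2}$$

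The family $\mathcal K$ is closed under replacing entries by zero. Deleting a random nonzero entry shows that $p_l$ is nonincreasing in $l$. Hence, if $l/m\to\epsilon$ and $\epsilon'<\epsilon<\epsilon''$, the law of large numbers gives

$$\mathrm{pro}(1-\epsilon'')-o(1)\le p_l\le\mathrm{pro}(1-\epsilon')+o(1). \tag{3}$$

Thresholds for $\mathrm{pro}(\alpha)$ are thus also thresholds for $p_l$.

*Remark 1:* If any $n$ columns of $\mathbf A$ are independent, nothing is gained by requiring recovery only when all $t_i>0$. Suppose that $\mathbf s\in C_\sigma$ and $\mathbf s'\in C_\tau$ are distinct and $\mathbf{As}=\mathbf{As}'$. Their supports together contain more than $n$ indexes. Move both vectors slightly into the relative interiors of their cones, and restore the equality by slightly changing entries that were already nonzero. This gives two distinct interior vectors with the same mixture.

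## III. The Optimal Probability of Recoverability

Define $H_i$ and $h_i$ by

$$\sum_{i\ge0}H_it^i=\frac{(1+t)^m}{(1-t)^{m-n}},\qquad h_i=H_{\min(i,n-i)}\quad(0\le i\le n), \tag{4}$$

and put

$$N_l^*=\sum_{i=0}^l\binom{n-i}{l-i}h_i\quad(l\le n),\qquad N_l^*=0\quad(l>n). \tag{5}$$

Let $I_x(a,b)$ be the distribution function of the beta law with parameters $a$ and $b$.

*Theorem 1:*

1) For every continuous $f$ and every decoder, $N_l\le N_l^*$ for all $l$, and

$$\mathrm{pro}(\alpha)\le I_{\alpha^2}\!\left(\frac{m-n}2,\ \Big\lfloor\frac n2\Big\rfloor+1\right). \tag{6}$$

2) There are a continuous $f$ and a continuous decoder for which equality holds for all $l$ and all $\alpha$.

The proof is given in Appendices I and II. As $n/m\to\delta$, the mean of the beta law in (6) tends to $1-\delta$ and its variance tends to zero. This gives the following threshold.

*Corollary 1:* Let $m\to\infty$ and $n/m\to\delta\in(0,1)$, and put

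$$\delta_J(\epsilon)=2\epsilon-\epsilon^2. \tag{7}$$

If $\delta<\delta_J(\epsilon)$, then $\mathrm{pro}(\alpha)\to0$ for all continuous mixing maps and all decoders. If $\delta>\delta_J(\epsilon)$, then $\mathrm{pro}(\alpha)\to1$ for the maps and decoders in Theorem 1, part 2.

*Remark 2:* The critical density is $\epsilon=1-\sqrt{1-\delta}$. For a matrix of full rank, $1-\delta$ is the rate of the code $\ker\mathbf A$, so this density is the Johnson radius of list decoding [13]. Since Theorem 1 holds for each matrix, it also bounds the probability $P(n,m,l)$ of [1] for every distribution of $\mathbf A$, when the support is uniform and the signs are fair.

## IV. Mixing Matrices With Positive Minors

The optimal map in Theorem 1 need not be linear. We now take $f(\mathbf s)=\mathbf{As}$ and assume that all $n\times n$ minors of $\mathbf A$ are positive. An example is the Vandermonde matrix with columns $(1,t_i,\dots,t_i^{n-1})^T$, where $t_1<\dots<t_m$. Normalizing the columns preserves the assumption.

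An *alternation* of length $k$ for a pair of patterns $(\sigma,\tau)$ consists of indexes $i_1<\dots<i_k$ and alternating signs $\eta_1,\dots,\eta_k$ such that $\eta_j\in\{\sigma_{i_j},-\tau_{i_j}\}$ for every $j$.

*Lemma 1:* Some decoder recovers all patterns in a given family if and only if no pair of its members, equal or not, has an alternation of length $n+1$.

*Proof:* A decoder exists exactly when $\mathbf A$ is injective on the union of the cones. By Cramer's rule, any $n+1$ indexes support a kernel vector with strictly alternating signs. Given an alternation, assign each entry of the corresponding kernel vector to $\sigma$ or to $-\tau$. This writes the vector as $\mathbf s-\mathbf s'$ with $\mathbf s\in C_\sigma$ and $\mathbf s'\in C_\tau$, so injectivity fails.

Conversely, let $\mathbf s-\mathbf s'$ be a nonzero kernel vector. It has at least $n+1$ nonzero entries. If it has more, add a multiple of a kernel vector supported on $n+1$ of them, stopping when an entry first vanishes. No sign is reversed. Repeating this leaves exactly $n+1$ nonzero entries, whose signs form an alternation. ∎

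A *run* of $\sigma$ is a maximal interval of equal nonzero entries. Define

$$c(\sigma)=\sum_{\text{runs }R}\big\lceil|R|/2\big\rceil. \tag{8}$$

Equivalently, $c(\sigma)$ is the largest number of nonzero positions that can be chosen with no two adjacent and of the same sign. For nonnegative vectors, this count is familiar from Gale's evenness condition for cyclic polytopes [14].

*Theorem 2:* Let all maximal minors of $\mathbf A$ be positive. Then $\mathbf{As}=\mathbf x$ has at most one solution with $c(\operatorname{sign}\mathbf s)\le n/2$. Put

$$\delta_V(\epsilon)=\frac{4\epsilon}{2+\epsilon}=\frac{4q}{1+q}. \tag{9}$$

If $n/m\ge\delta_V(\epsilon)$, a decoder that returns this solution whenever it exists satisfies

$$\mathrm{pro}(\alpha)\ge1-\exp\left[-\frac m2\Big(\frac nm-\delta_V(\epsilon)\Big)^2\right]. \tag{10}$$

*Proof:* Two adjacent positions in an alternation carry opposite signs. Hence at most $c(\sigma)$ of its signs agree with $\sigma$, and at most $c(\tau)$ agree with $-\tau$. Lemma 1 therefore applies to the family $\{c\le n/2\}$.

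The number $c(\sigma)$ counts the positions that occupy an odd place in their run. Position $i$ does so with probability $2\sum_{j=1}^i(-1)^{j-1}q^j$. Summing over $i$ gives
$$Ec\le\frac{2qm}{1+q}+\frac12.$$
Changing one entry changes $c$ by at most one. McDiarmid's inequality [15] gives $P(c\ge Ec+t)\le e^{-2t^2/m}$. Failure requires $c\ge(n+1)/2$, and (10) follows. ∎

For sufficiently sparse sources, no decoder improves on this threshold.

*Theorem 3:* Let $0<\epsilon\le1/3$, $m\to\infty$, and $n/m\to\delta<\delta_V(\epsilon)$. For any matrices with positive maximal minors and any decoders, $\mathrm{pro}(\alpha)\to0$.

The proof, given in Appendix III, couples two random patterns so that they have an alternation of length $(\delta_V-o(1))m$. Theorems 2 and 3, together with (3) and the monotonicity of $p_l$, give the next result.

*Corollary 2:* Let $n/m\to\delta\in(0,4/7)$ and $l/n\to\rho$. For matrices with positive maximal minors, the largest value of $p_l$ over all decoders tends to $1$ if $\rho<2/(4-\delta)$ and to $0$ if $\rho>2/(4-\delta)$.

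*Remark 3:* We have $\delta_V/\delta_J=4/(4-\epsilon^2)$. For $\epsilon\le1/3$, these matrices thus need strictly more sensors than the best continuous map, but asymptotically at most $36/35$ times as many.

*Remark 4:* The kernel of a Vandermonde matrix is a generalized Reed–Solomon code. In exact arithmetic, the Guruswami–Sudan algorithm [13] lists all solutions with more than $\sqrt{m(m-n)}$ zero entries. If $\delta>\delta_V$, then $\alpha>\sqrt{1-\delta}$, so the source is on this list with probability tending to one. The test $c\le n/2$ then selects it.

## V. Examples

*Example 1:* Take $n=7$ and $m=9$, the size used in [1, Example 2]. Then $(h_i)=(1,11,57,187,187,57,11,1)$. The largest possible values of $p_l$ are as follows.

| $l$ | $\le3$ | 4 | 5 | 6 | 7 | $\ge8$ |
|---|---|---|---|---|---|---|
| $p_l$ | 1 | 55/63 | 13/21 | 1/3 | 1/9 | 0 |

No mixing matrix of this size and no decoder can exceed $\mathrm{pro}(\alpha)=1-(1-\alpha^2)^4$.

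*Example 2:* Let $\delta=1/2$. The thresholds for $l/n$, with arbitrary magnitudes, are as follows.

| Patterns | Mixing | Decoder | Threshold |
|---|---|---|---|
| most | Gaussian | $l^1$ minimization [3] | about $0.39$ |
| all | best | best | $0.5$ |
| most | positive minors | best | $4/7\approx0.571$ |
| most | best continuous | best | $2-\sqrt2\approx0.586$ |

## VI. Concluding Remarks

We have studied recovery that depends only on the sign pattern, without restricting the decoder. Over continuous mixing maps, the optimal probability of recoverability is an incomplete beta function. For matrices with positive maximal minors and $\epsilon\le1/3$, the exact threshold is reached by counting runs. These results concern noise-free mixtures and make no claim about stability.

Two problems remain open.

1) What is the best threshold over all matrices? It lies between $2\epsilon-\epsilon^2$ and $4\epsilon/(2+\epsilon)$, which differ by less than $\epsilon^3/2$.

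2) What is the threshold for matrices with positive maximal minors when $\epsilon>1/3$?

## Appendix I: A Lefschetz-Type Inequality

Let $\mathcal K$ be a nonempty family of subsets, called faces, of a finite ordered set $V$, closed under taking subsets. Let $X$ be the set of nonnegative vectors in $\mathbb R^V$ whose support is a face. Throughout this appendix, assume that there is a continuous injection $f:X\to\mathbb R^n$.

Let $\mathbb F=\mathbb F_2(v_{ai}:0\le a\le n,\ i\in V)$ be a field of rational functions. Put
$$S=\mathbb F[y_i:i\in V],\qquad y_F=\prod_{i\in F}y_i,\qquad\theta_a=\sum_iv_{ai}y_i,\qquad\mathbf v_i=(v_{0i},\dots,v_{ni})^T.$$
Let $\mathcal I$ be the ideal generated by the $y_F$ with $F\notin\mathcal K$, and let $B=S/(\mathcal I,\theta_1,\dots,\theta_n)$. Subscripts on $S$ and $B$ denote degree.

Ranks cannot increase under specialization. Hence replacing the $\theta_a$ by other linear forms, over any field of characteristic two, cannot decrease the dimension of a graded piece of such a quotient.

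*Proposition 1:* If $n/2<k\le n$, then $\dim B_k\le\dim B_{n-k}$.

Let $D$ be the deleted join of $\mathcal K$. Its $j$-simplices are the ordered pairs $(F,G)$ of disjoint faces with $|F|+|G|=j+1$. Call such a pair *alternating* if the elements of $F\cup G$, in increasing order, belong to $F,G,F,\dots$.

We use one fact about words in two letters. Insert one letter, in all possible ways, into an alternating word. The insertions just before and just after an equal letter cancel modulo two, and only the two alternating words of the new length remain.

The first lemma is a form of Ky Fan's lemma [16].

*Lemma 2:* Let $z$ be an $n$-cycle of $D$ over $\mathbb F$ with $z(F,G)=z(G,F)$. The sum of $z$ over the alternating pairs is zero.

*Proof:* Points of $D$ are pairs $(\mathbf s,\mathbf s')\in X^2$ with disjoint supports and total mass one. The swap $T$ acts freely. Normalizing $f(\mathbf s)-f(\mathbf s')$ gives a map $D\to\mathbb S^{n-1}$ that carries $T$ to the antipodal map.

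The $T$-invariant cochains over $\mathbb F_2$ are the cochains of $D/T$, and each has the form $b+Tb$. Write $d$ for the coboundary. The connecting map of the transfer sequence of this double cover sends the class of a cocycle $b+Tb$ to the class of $db$.

Let $a_j$ be the indicator of the alternating $j$-simplices. Then $a_0+Ta_0=1$, and the fact about words gives $da_j=a_{j+1}+Ta_{j+1}$. Thus the class of $a_n+Ta_n$ is obtained from $1$ by applying the connecting map $n$ times. By naturality it is pulled back from $H^n(\mathbb{RP}^{n-1};\mathbb F_2)=0$.

Hence $a_n+Ta_n=d(b+Tb)$ for some $b$. Then $a_n+db$ is invariant, so $a_n=db+b'+Tb'$ for some $b'$. Both $db$ and $b'+Tb'$ vanish on the invariant cycle $z$. ∎

A *stress* of degree $k$ is a linear functional $\omega$ on $B_k$. For a homogeneous polynomial $u$, define $u\omega$ by $(u\omega)(\cdot)=\omega(u\,\cdot)$. Put $r=\lceil n/2\rceil$.

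*Lemma 3:* Let $\omega$ be a stress of degree $k$, where $n/2<k\le n$. If $\theta_0^{2k-n}\omega=0$, then $\theta_0^{k-r}\omega=0$.

*Proof:* *Step 1: A cycle.* Put $\omega_F=\omega(\theta_0^{k-|F|}y_F)$ if $|F|\le k$, and $\omega_F=0$ otherwise. Note that $\omega_F=0$ if $F\notin\mathcal K$ or $|F|\le n-k$. For $|F|+|G|=n+1$, define
$$z(F,G)=\omega_F\,\omega_G\det(\mathbf v_i:i\in F\cup G).$$

Fix disjoint faces with $|F|+|G|=n$. Expansion along the last column shows that
$$\sum_j\det\big((\mathbf v_i)_{i\in F\cup G},\mathbf v_j\big)y_j\equiv M\theta_0\pmod{\theta_1,\dots,\theta_n},$$
where $M$ is the minor on rows $1,\dots,n$ and columns $F\cup G$. If $|F|<k$, it follows that
$$\sum_{j\notin F\cup G}z(F\cup\{j\},G)=M\omega_F\omega_G.$$
If $|F|\ge k$, both sides vanish, because $|G|\le n-k$. The sum of $z(F,G\cup\{j\})$ has the same value, so the two sums cancel. Thus $z$ is a symmetric cycle. By Lemma 2, its sum $Q$ over the alternating pairs is zero.

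*Step 2: Reduction to diagonal terms.* Let $W\subset\mathbb F^V$ be the common kernel of $\theta_1,\dots,\theta_n$. Since $\mathbb F$ is infinite, $\omega$ is a finite combination $\sum_\nu t_\nu\,\mathrm{ev}_{\lambda^\nu}$ of evaluations at points $\lambda^\nu\in W$.

For $\lambda,\mu\in W$, define, in the exterior algebra of $\mathbb F^{n+1}$,
$$P_j(\lambda,\mu)=\sum_{i_1<\dots<i_j}(\lambda_{i_1}\mu_{i_2}\lambda_{i_3}\cdots)\,\mathbf v_{i_1}\wedge\dots\wedge\mathbf v_{i_j},\qquad P_0=1.$$
We have $\sum_i\lambda_i\mathbf v_i=\theta_0(\lambda)\mathbf e_0$, and likewise for $\mu$. The fact about words gives

$$\begin{aligned}P_{j+1}(\lambda,\mu)&=\theta_0(\lambda)\,\mathbf e_0\wedge P_j(\lambda,\mu)&&(j\text{ even}),\\ P_{j+1}(\lambda,\mu)+P_{j+1}(\mu,\lambda)&=\theta_0(\mu)\,\mathbf e_0\wedge P_j(\lambda,\mu)&&(j\text{ odd}).\end{aligned} \tag{11}$$

Since $\mathbf e_0\wedge\mathbf e_0=0$, the function $P_{2r}$ is symmetric on $W\times W$. Let $\beta(\lambda,\mu)$ be its coordinate on the rows $J=\{n+1-2r,\dots,n\}$. The single coordinate of $P_{n+1}$ equals $\beta$ for odd $n$ and, by (11), $\theta_0(\lambda)\beta$ for even $n$. In both cases, with $u_\nu=t_\nu\theta_0(\lambda^\nu)^{k-r}$,

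$$Q=\sum_{\nu,\nu'}u_\nu u_{\nu'}\beta(\lambda^\nu,\lambda^{\nu'})=\sum_\nu u_\nu^2\,\beta(\lambda^\nu,\lambda^\nu). \tag{12}$$

*Step 3: Evaluation.* For a map $\phi:J\to V$, put
$$v^\phi=\prod_{a\in J}v_{a\phi(a)},\qquad\lambda^\phi=\prod_{a\in J}\lambda_{\phi(a)}.$$
Then $\beta(\lambda,\lambda)$ is the sum of $v^\phi\lambda^\phi$ over injective $\phi$. A set with at least two elements has an even number of involutions, counting the identity. We may therefore sum instead over all pairs $(\phi,\pi)$, where $\pi$ is an involution of $J$ with $\phi\circ\pi=\phi$.

Since $|J|$ is even, an involution with a fixed point has a fixed point $a\ne0$. Its contribution contains the factor $\theta_a(\lambda)=0$. The number of fixed-point-free involutions preserving $\phi$ is odd if all fibers of $\phi$ have even size, and is zero otherwise. Call $\phi$ even in the first case, and put $y^{\phi/2}=\prod_iy_i^{|\phi^{-1}(i)|/2}$. Then (12) becomes

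$$0=Q=\sum_{\phi\text{ even}}v^\phi\,\big[\omega(\theta_0^{k-r}y^{\phi/2})\big]^2. \tag{13}$$

The $v^\phi$ are distinct squarefree monomials, so they are linearly independent over the subfield of squares of $\mathbb F$. Every bracket in (13) therefore vanishes. Every monomial of degree $r$ occurs as some $y^{\phi/2}$, and the lemma follows. ∎

*Proof of Proposition 1:* We show by induction on $k$ that $\theta_0^{2k-n}\omega=0$ implies $\omega=0$. This gives an injection of the dual of $B_k$ into the dual of $B_{n-k}$.

For odd $n$, the first case is $k=r$, which is Lemma 3.

For even $n$, the first case is $k=r+1$, and Lemma 3 gives $\theta_0\omega=0$. Adjoin a new vertex that may be added to every face. This replaces $X$ by $X\times[0,\infty)$, which injects continuously into $\mathbb R^{n+1}$. By the odd case, the quotient of the enlarged polynomial ring by $\mathcal I$ and $n+2$ generic forms vanishes in degree $r+1$. Use one form to eliminate the new variable. By the remark on specialization, $S/(\mathcal I,\theta_0,\dots,\theta_n)$ also vanishes in degree $r+1$. Hence $\omega=0$.

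For larger $k$, we have $2(k-1)-n\ge k-r$. Lemma 3 gives $\theta_0^{2(k-1)-n}(y_i\omega)=0$ for every $i$. By induction every $y_i\omega$ is zero, so $\omega=0$. ∎

## Appendix II: Proof of Theorem 1

*Upper bound.* Assume that $\mathcal K$ is nonempty. Identify a pattern $\sigma$ with the subset $\{\sigma_ii:\sigma_i\ne0\}$ of $V=\{\pm1,\dots,\pm m\}$. The union of the recoverable cones is homeomorphic to $X$, and $f$ is injective on it. By the Borsuk–Ulam theorem, $N_l=0$ for $l>n$.

The ideal $\mathcal I$ contains all products $y_iy_{-i}$. The quotient of $S$ by these products and by $y_a-y_{-a}$, $1\le a\le n$, has Hilbert series
$$(1+t)^n\Big(\frac{1+t}{1-t}\Big)^{m-n}.$$
Specialization gives $\dim B_i\le H_i$. Proposition 1 then gives $\dim B_i\le h_i$ for $0\le i\le n$.

Fix $1\le l\le n$ and work modulo $\theta_1,\dots,\theta_{l-1}$. A monomial of degree $l$ that is not squarefree involves at most $l-1$ variables. The generic relations express a repeated variable through variables outside its support. Iterating, we write the monomial as a combination of squarefree monomials whose supports contain its own.

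The degree-$l$ part of $S/(\theta_1,\dots,\theta_{l-1})$ has dimension $\binom{2m}l$, so the squarefree monomials form a basis of it. The image of $\mathcal I$ is spanned by those that do not correspond to faces. Hence
$$N_l=\dim\big(S/(\mathcal I,\theta_1,\dots,\theta_{l-1})\big)_l.$$
This space is spanned by lifts of bases of the $B_i$, multiplied by the $\binom{n-i}{l-i}$ monomials of degree $l-i$ in $\theta_l,\dots,\theta_n$. Therefore $N_l\le N_l^*$.

*Equality.* Put $b=\lfloor n/2\rfloor$. By [6, Theorem 3.8], for $m\ge n\ge3$ there is a centrally symmetric simplicial $(n-1)$-sphere on $V$ whose faces are patterns and include all patterns with at most $b$ nonzero entries. For $n=2$ use a symmetric $2m$-gon, and for $n=1$ use two antipodal vertices.

The $h$-vector of this sphere is defined from its face numbers $N_l$ as the coefficient sequence of $\sum_lN_lt^l(1-t)^{n-l}$. It agrees with $(H_i)$ up to degree $b$, and it is symmetric by the Dehn–Sommerville relations. It is thus the vector $(h_i)$ in (4), and the face numbers are the $N_l^*$.

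The union of the corresponding cones is closed in $\mathbb R^m$ and homeomorphic to $\mathbb R^n$. Extend such a homeomorphism to a continuous map $f$ on $\mathbb R^m$ by Tietze's theorem, and take the inverse homeomorphism as the decoder. All faces of the sphere are then recoverable.

*Closed form.* By (2) and (5), the optimal probability is
$$\mathrm{pro}^*(\alpha)=\alpha^{m-n}\sum_{i=0}^nh_i\Big(\frac{1-\alpha}2\Big)^i\Big(\frac{1+\alpha}2\Big)^{n-i}.$$
Since $h_i=h_{n-i}$, the sum is an even polynomial of degree at most $2b$. The derivative of $\mathrm{pro}^*$ is therefore $\alpha^{m-n-1}$ times an even polynomial of degree at most $2b$.

Since $p_l=1$ for $l\le b$, the polynomial $1-\mathrm{pro}^*$ is divisible by $(1-\alpha)^{b+1}$. The derivative must then be a constant multiple of $\alpha^{m-n-1}(1-\alpha^2)^b$. Together with $\mathrm{pro}^*(0)=0$ and $\mathrm{pro}^*(1)=1$, this gives the right side of (6). ∎

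## Appendix III: Proof of Theorem 3

We write patterns as words in the letters $0,+,-$. The weight $\mu(w)$ of a word is the product of the probabilities $\alpha,q,q$ of its letters.

*Step 1: Tiles.* Consider the following nine words, called tiles.

| Type | Tiles | Total weight |
|---|---|---|
| blank | $(0)$ | $\alpha$ |
| regular | $(+0),\ (++),\ (0-),\ (--)$ | $2q-2q^2$ |
| short defect | $(+-)$ | $q^2$ |
| long defect | $(+0-),\ (++-),\ (+--)$ | $q^2$ |

Let $\mathcal E$ be the event that an infinite random pattern begins with an even number of minus signs, possibly none. Its probability is at least $1-q$.

The tiles are $(--)$ and the words $u$ and $u-$, where $u\in\{(0),(+0),(++),(+-)\}$. A sequence in $\mathcal E$ begins with $(--)$ or with exactly one such $u$. The parity of the number of minus signs following $u$ decides whether removing $u$ or $u-$ leaves a sequence in $\mathcal E$. Up to a null set, $\mathcal E$ is thus the disjoint union of the nine sets $w\mathcal E$.

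Consequently, conditioned on $\mathcal E$, the pattern is a concatenation of independent tiles with probabilities $\mu(w)$. The mean length of a tile is $(1+q)^2$.

*Step 2: Keeping defects apart.* Let $\nu_L$ be the law on tilings of $L$ sites by blanks and defects, with probability proportional to weight. The following is an avoidance coupling in the spirit of [17].

*Lemma 4:* If $\epsilon\le1/3$, two tilings with law $\nu_L$ can be coupled so that no site is covered by a defect in both.

*Proof:* Let $Z_L$ be the total weight, with $Z_0=1$ and $Z_L=0$ for $L<0$. Under $\nu_L$, a tile starting at site $i$ equals $w$ with probability
$$r_i(w)=\mu(w)\,Z_{L-i+1-|w|}/Z_{L-i+1},$$
whatever the earlier tiles. Since $Z_{a+b}\ge Z_aZ_b$, the probabilities of a short and of a long defect are at most, respectively,
$$\frac{q^2}{\alpha^2+q^2}\le\frac1{17},\qquad\frac{q^2}{\alpha^3+2\alpha q^2+q^2}\le\frac1{13}.$$
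Their sum is less than $1/7$.

We build the two copies from left to right. The *history* of a copy at site $i$ is the list of its tiles started before $i$. The copy is *free* if none of these covers $i$. For a free copy, let $\pi_i$ be the conditional probability, given only its own history, that the other copy is free. This is determined by the construction before site $i$.

If only one copy is free, it places a blank. If both are free, each starts the defect $w$ with probability $r_i(w)/\pi_i$, using its own value of $\pi_i$. All these choices are made mutually exclusive, and a copy that starts no defect places a blank. This is possible as long as $\pi_i\ge1/2$, since the probabilities then sum to at most $4/7$. Given its own history, a free copy starts $w$ with probability $r_i(w)$. Both copies therefore have law $\nu_L$, and their defects are disjoint.

It remains to verify that $\pi_i\ge1/2$. For a free copy, let $\gamma_i$ be the conditional probability that the other copy has a defect started before $i$ that covers $i+1$. We prove by induction that $\pi_i\ge1/2$ and $\gamma_i\le7/39$.

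At the first site, and just after a defect of the copy itself, $\pi_i=1$ and $\gamma_i=0$. Otherwise, the history at $i+1$ is a free history at $i$ followed by a blank. This blank has conditional probability at least $6/7$. Hence
$$\gamma_{i+1}\le\frac76\cdot\frac2{13}=\frac7{39},$$
$$1-\pi_{i+1}\le\frac76\Big[\gamma_i+\frac27(1-\gamma_i)\Big]\le\frac13+\frac{35}{234}<\frac12.\qquad∎$$

*Step 3: A long alternation.* Split the independent tile sequence into blocks, each consisting of a possibly empty string of blanks and defects followed by one regular tile. The blocks are independent. Given its length $L$, the string has law $\nu_L$ and is independent of the regular tile.

Construct two sequences $\sigma$ and $\sigma'$ block by block. Use the same $L$ in both, and couple the strings by Lemma 4. Match the regular tiles by the weight-preserving involution
$$(+0)\leftrightarrow(0-),\qquad(++)\leftrightarrow(--).$$
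Each sequence is then a random pattern conditioned on $\mathcal E$.

Matched regular tiles occupy the same two sites. One has $+$ at the first site, and the other has $-$ at the second. Every defect, in either sequence, begins with $+$ and ends with $-$. All these intervals are disjoint. Each therefore contributes a pair of signs $(+,-)$ to a single alternation for $(\sigma,\tau)$, where $\tau=-\sigma'$. By the law of large numbers, the length of this alternation within the first $m$ sites, divided by $m$, tends almost surely to

$$\frac{2(2q-2q^2)+4\cdot2q^2}{(1+q)^2}=\frac{4q}{1+q}=\delta_V(\epsilon). \tag{14}$$

*Step 4: Conclusion.* Suppose that $\mathrm{pro}(\alpha)$ is bounded away from zero along a subsequence. Let $\Delta$ be the Hamming distance from a random pattern of length $m$ to $\mathcal K$. McDiarmid's inequality gives
$$\mathrm{pro}(\alpha)=P(\Delta=0)\le e^{-2(E\Delta)^2/m},$$
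so $E\Delta=O(\sqrt m)$.

Both $\sigma$ and $\tau$ are random patterns conditioned on an event of probability at least $1-q$. With probability tending to one, their first $m$ entries can therefore be turned into members of $\mathcal K$ by at most $m^{2/3}$ changes each. One change destroys at most one pair $(+,-)$ of the alternation.

By (14), two members of $\mathcal K$ have an alternation of length $(\delta_V-o(1))m$. This exceeds $n$ for large $m$, contradicting Lemma 1. ∎
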